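# Hölder stable recovery of smooth ferromagnetic inclusions with a Rayleigh law from finitely many coils and weak currents

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study the recovery of a ferromagnetic body in a quasilinear magnetostatic Maxwell system, with sources and measurements confined to a small ball away from the body. The material is assumed to obey Rayleigh's law $|B|=\mu|H|+\eta|H|^2+O(|H|^3)$, with $|\eta|$ bounded below. For every class of smooth bodies and coefficients with uniform a priori bounds, we prove that finitely many fixed coils, driven by arbitrarily weak currents, determine the body, $\mu$ and $\eta$ with Hölder stability. The number of coils depends on the class. Every exponent below $1/3$ is admissible, and exponents above $1/3$ fail in general. The body may have several components and hidden cavities, and no saturation is assumed. For laws that are analytic in $H$ at the origin, and so have no Rayleigh term, we show that Hölder stability from finitely many coils and sufficiently weak currents fails.

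**Key words.** Inverse problem, quasilinear magnetostatics, Rayleigh law, Hölder stability, Runge approximation, conformal rigidity.

**AMS subject classification.** 35R30, 35Q60, 35J62, 78A46

## 1 Introduction

Consider a ferromagnetic body occupying an unknown open set $E$ inside a bounded Lipschitz domain $\Omega\subset\mathbb R^3$ with connected boundary. We neglect hysteresis and normalise the vacuum permeability to one. The magnetic field $H$ and the induction $B$ generated by a current density $J$ satisfy

$$\operatorname{curl}H=J,\qquad \operatorname{div}B=0,\qquad B=b(x,|H|)\frac{H}{|H|},\tag{1.1}$$

where $b(x,r)=r$ outside $E$. Write the inverse function of $b(x,\cdot)$ as $s\mapsto\nu(x,s)s$ and set $B=\operatorname{curl}y$. With a perfectly conducting boundary this gives

$$\operatorname{curl}\big(\nu(x,|\operatorname{curl}y|)\operatorname{curl}y\big)=J,\quad \operatorname{div}y=0\ \text{ in }\Omega,\qquad y\times n=0\ \text{ on }\partial\Omega.\tag{1.2}$$

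Lam and Yousept [11] considered (1.2) with a known reluctivity $\nu_1(s)$ in $E$. They proposed to locate $E$ from measurements of $y$ in an open set $D$, and analysed total variation and phase field regularisations. Their analysis leaves open which measurements determine $E$, and how accurately.

Linear theory suggests a discouraging answer. Conductivities and inclusions depend only logarithmically on complete boundary data [2, 3], and this cannot be improved [8, 14]. Moreover, in a linear medium $N$ coils yield just an $N\times N$ matrix.

The goal of this paper is to show that a classical property of ferromagnets removes both obstacles. In weak fields, their initial magnetisation curve follows Rayleigh's law [19]:

$$b(x,r)=\mu(x)r+\eta(x)r^2+O(r^3),\qquad \eta(x)\neq0.\tag{1.3}$$

The Fröhlich–Kennelly law $b(r)=r+Mr/(r_*+r)$ also has this form. In the notation of [11], the condition is $\nu_1'(0)\ne0$.

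Let $K\subset\Omega$ be a compact set containing $E$, and let $D$ be an open ball with $\overline D\subset\Omega\setminus K$. Fix any sequence $(j_l)_{l\in\mathbb N}\subset C_c^\infty(D;\mathbb R^3)$ whose span is dense in $L^2(D;\mathbb R^3)$. We call $J_l=\operatorname{curl}j_l$ the $l$th coil. For $I\in\mathbb R^N$, let $y(I)$ solve (1.2) with $J=\sum_l I_lJ_l$. The fluxes through the first $N$ coils are

$$\Phi(I):=\Big(\int_D y(I)\cdot J_l\,dx\Big)_{l\le N}\in\mathbb R^N .$$

Given $I_0>0$, however small, the inverse problem reads:

$$\text{Find }E,\ \mu\text{ and }\eta\text{ from }\Phi(I),\quad |I|\le I_0.\tag{1.4}$$

Our main result (Theorem 6.1) concerns classes of smooth bodies with uniform a priori bounds, including a lower bound on $|\eta|$. Such classes are in general infinite-dimensional. For each class there is a finite $N$ such that, for every $0<\theta<1/3$,

$$d_H(\partial E,\partial\tilde E)+\sup_{E\cap\tilde E}\big(|\mu-\tilde\mu|+|\eta-\tilde\eta|\big)\le C\sup_{|I|\le I_0}|\Phi(I)-\tilde\Phi(I)|^\theta ,\tag{1.5}$$

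where $d_H$ is the Hausdorff distance. The topology of $E$ is unrestricted, the contrast need not be small, and the remainder in (1.3) is unknown. Theorem 6.3 shows that the threshold $1/3$ is optimal, and that no Hölder estimate holds in general without the Rayleigh term.

The constants $N$ and $C$ come from compactness and are not explicit. We do not treat general sets of finite perimeter, nor the case of a single current.

The mechanism is that $|H|H$ is not smooth at $H=0$. Weak currents reveal the function $I\mapsto\int_E\eta|H_I|^3dx$, where $H_I$ is the field in the linear medium $\mu$. The Fourier transform of this function is carried by an embedded copy of $\overline E\times(\mathbb R^3\setminus\{0\})$. This determines the body up to a conformal map on each component. Only finitely many parameters then remain for unique continuation to fix, and so no logarithm appears.

The closest earlier work is that of Cârstea and Kar [6], who recovered both coefficients of $\operatorname{div}(\sigma\nabla u+a|\nabla u|^{p-2}\nabla u)=0$ from the full Dirichlet-to-Neumann map of a known domain. We separate the linear and nonlinear terms by an amplitude expansion, as they do. The outer support of a nonlinear inclusion is recovered from full boundary data in [17, 18]. Hölder or Lipschitz stability is known for nonlinearities independent of $x$ [7, 9] and for finite-dimensional families [1, 5], while the estimate for an $x$-dependent power nonlinearity in [12] is logarithmic. See [20] for a survey. We know of no earlier estimate of the type (1.5) for an infinite-dimensional class of inclusions and interior coefficients using finitely many static sources of bounded strength.

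Several ideas are borrowed. That $L^p$-norms of linear combinations determine a joint distribution, when $p$ is not an even integer, is the equimeasurability principle of Plotkin and Rudin [22]; see [10] for vector-valued functions. Embeddings by solutions were used for the Calderón problem in [13]. The passage from linearised estimates to Hölder stability follows [23], and the instability argument is in the spirit of [14]. Zeros of the applied field also underlie magnetic particle imaging [15], where the field is known and unaffected by the object.

Section 2 collects preliminaries, and Section 3 analyses the forward model. Uniqueness from all coils is proved in Section 4, and local stability in Section 5. Section 6 contains the main theorem and its optimality.

## 2 Preliminaries

### 2.1 Function spaces and admissible bodies

We write $(\cdot,\cdot)$ for the inner product of $L^2(\Omega)$ and set

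$$\mathcal G:=\{h\in L^2(\Omega;\mathbb R^3):\operatorname{curl}h=0\}.$$

By the Poincaré–Friedrichs inequality [11, (2.7)], curl maps the divergence-free fields in $H_0(\operatorname{curl})$ isomorphically onto $\mathcal G^\perp$. The identity matrix is $\mathbb I$, the trace-free part of a matrix is denoted by $\operatorname{dev}$, and $\mathbb S$ is the space of symmetric trace-free $3\times3$ matrices. Note that $\{S\xi:S\in\mathbb S\}=\mathbb R^3$ for $\xi\neq0$.

Fix constants $L_k\ge1$, $k\ge0$, and a compact neighbourhood $K'\subset\Omega\setminus\overline D$ of $K$.

**Definition 2.1.** *An admissible body $\mathcal B=(E,\mu,\eta)$ is given by functions $F,\mu,\eta\in C^\infty(\mathbb R^3)$, with $C^k$-norms at most $L_k$ for every $k$, such that*

$$\emptyset\ne E=\{F<0\}\subset K,\qquad |F|+|\nabla F|\ge L_0^{-1},\qquad \mu,\,|\eta|\ge L_0^{-1}\ \text{ in }E.$$

*In equations posed on $\Omega$, the coefficient $\mu$ is replaced by $1$ outside $E$. The left-hand side of* (1.5) *is denoted by $d(\mathcal B,\tilde{\mathcal B})$.*

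The class is compact under $C^\infty_{\rm loc}$-convergence of $(F,\mu,\eta)$. The components $E_i$ of $E$ are bounded in number and uniformly separated. They have bounded intrinsic diameter and contain balls of a fixed radius. Smooth functions on $\overline E$ or $\partial E$ can be extended to functions supported in $K'$, with uniform bounds in every $C^k$.

We call the components of $\Omega\setminus\overline E$ *air cells*. Since $\Omega$ is connected, every $E_i$ and every air cell can be reached from $D$ by crossing finitely many components of $\partial E$. All constants below are uniform over admissible bodies.

### 2.2 Interpolation

For a bounded parameter $\rho\ge0$, we write $f=O_*(\rho)$ if

$$\|f\|_{C^k}\le C_{k,\vartheta}\,\rho^\vartheta\qquad\text{for all }k\ge0,\ 0<\vartheta<1 .$$

The same notation is used for numbers and for other specified norms.

**Lemma 2.1.** *Let $f$ range over a family bounded in $C^\infty$ on uniformly Lipschitz domains in $\mathbb R^q$. Suppose that, for a fixed $m$, we have $|\int f\psi|\le O_*(\rho)\|\psi\|_{C^m}$ for all $\psi\in C_c^\infty$. Then $f=O_*(\rho)$ up to the boundary. In particular, this holds if $\sup|f|=O_*(\rho)$.*

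*Proof.* At each point take a smooth kernel supported in an interior cone, with integral one and vanishing moments of orders $1,\dots,l$. Rescale it by $r$ and test $f$ with its $k$th derivatives. Taylor's formula gives

$$|D^kf|\le C\big(r^{l+1}+\rho^\vartheta r^{-m-k-q}\big).$$

Choose $r=c\rho^\sigma$ with $\sigma$ small, and then $l$ large. □

Through charts, the lemma applies on smooth hypersurfaces as well.

### 2.3 Transmission problems and conformal maps

We use the following classical results.

**(R1) Regularity** [16, Thm. 4.20]. Let $\mathsf a$ be uniformly elliptic and smooth up to $\partial E$ from both sides. Suppose $\operatorname{curl}h=0$ and $\operatorname{div}(\mathsf ah+f)=0$ in a ball. Then the piecewise $H^k$-norms of $h$ in a smaller ball are controlled by $\|h\|_{L^2}$ and the piecewise $H^k$-norms of $f$. For $\mathsf a=\mu$ and $f=0$, the outer and inner traces satisfy

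$$h^+=Th^-,\qquad T:=\mathbb I+(\mu-1)\,n\otimes n.\tag{2.1}$$

Unless stated otherwise, values on $\partial E$ are taken from inside $E$.

**(R2) Unique continuation.** If $\operatorname{curl}h=0$ and $\operatorname{div}(\mu h)=0$ in a connected open set, and $h$ vanishes on a nonempty open subset, then $h=0$. Within one phase this is [4], applied to a local potential. At the interface, (2.1) allows extension by zero as a solution of an equation with smooth coefficients, and [4] applies again.

**(R3) Liouville's theorem** [21]. A conformal diffeomorphism between domains in $\mathbb R^3$ is a Möbius map. The conformal Killing fields, that is, the solutions of $\operatorname{dev}(DZ+DZ^\top)=0$, are polynomials of degree at most two. Their flows are Möbius maps.

**Lemma 2.2.** (i) *An orientation-preserving Möbius map that fixes a piece of surface pointwise is the identity. A conformal Killing field that vanishes on a piece of surface is zero.*

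(ii) *If $X$ is bounded in $C^\infty(\overline E)$ and $\operatorname{dev}(DX+DX^\top)=O_*(\rho)$, then $X=Z_i+O_*(\rho)$ on each $\overline{E_i}$, for some conformal Killing field $Z_i$.*

*Proof.* (i) Send one fixed point to infinity. The map becomes a similarity fixing three non-collinear points, so it is the identity. For a field, apply this to its flow.

(ii) No nonzero homogeneous cubic field is conformal Killing. Hence $D^3X$ is a fixed linear function of $D^2\operatorname{dev}(DX+DX^\top)$. Thus $X$ differs from a quadratic polynomial by $O_*(\rho)$ on $E_i$, and finite-dimensional linear algebra finishes the proof. □

## 3 Analysis of the forward model

**Assumption 3.1.** *The law $b$ is measurable in $x$, and:*

(A1) *$b(x,0)=0$, and the difference quotients of $b(x,\cdot)$ lie in $[L_0^{-1},L_0]$.*

(A2) *There is an admissible body $(E,\mu,\eta)$ such that $b(x,r)=r$ for $x\notin E$, and*
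$$|b(x,r)-\mu(x)r-\eta(x)r^2|\le L_0r^3\qquad\text{for }x\in E,\ r\ge0.$$

By (A1), the map $\mathbf b(H):=b(\cdot,|H|)H/|H|$ is Lipschitz and strongly monotone. Put $j_I=\sum_lI_lj_l$. By Section 2.1, (1.2) is equivalent to

$$H\in j_I+\mathcal G,\qquad \mathbf b(H)\perp\mathcal G.$$

Its unique solution minimises $\mathcal W(H):=\int_\Omega\int_0^{|H|}b(x,r)\,dr\,dx$ over $j_I+\mathcal G$, and $\Phi_l(I)=(\mathbf b(H),j_l)$.

We denote by $H_I$ the solution of the *linear* problem $H_I\in j_I+\mathcal G$, $\mu H_I\perp\mathcal G$, and by $H_l$ the solution for $j_l$. By (R1), these fields are smooth on $\overline E$ with uniform bounds. Define

$$Q(I):=\int_\Omega\mu|H_I|^2dx,\qquad R(I):=\int_E\eta|H_I|^3dx .$$

The bilinear form associated with $Q$ is $(H_I,j_{I'})$. For two bodies, set

$$\epsilon_n:=\sup_{I\in\mathbb R^n,\ |I|\le1}\big(|Q(I)-\tilde Q(I)|+|R(I)-\tilde R(I)|\big).$$

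Along a convergent sequence of bodies, $H_I$ converges in $L^2(\Omega)$ by the energy estimate. The uniform bounds then give convergence of $Q$ and $R$, and of all derivatives of $H_I$ at convergent points of the closed bodies.

**Lemma 3.1.** *Let two laws satisfy Assumption 3.1, and let $\delta=\sup_{|I|\le I_0}|\Phi(I)-\tilde\Phi(I)|$ for $N$ coils. Then $\epsilon_N\le C\delta^{1/3}$.*

*Proof.* Let $|I|\le1$ and $0<t\le\min(1,I_0)$, and let $H^t$ be the nonlinear field for the currents $tI$. Since $tH_I-H^t\in\mathcal G$,

$$c\|tH_I-H^t\|_{L^2}^2\le\big(\mathbf b(tH_I)-t\mu H_I,\ tH_I-H^t\big)\le Ct^2\|tH_I-H^t\|_{L^2}.$$

As $H^t$ is a minimiser, $0\le\mathcal W(tH_I)-\mathcal W(H^t)\le Ct^4$. Also $\frac{d}{dt}\mathcal W(H^t)=(\mathbf b(H^t),j_I)$. Therefore

$$\int_0^tI\cdot\Phi(sI)\,ds=\mathcal W(H^t)=\frac{t^2}2Q(I)+\frac{t^3}3R(I)+O(t^4).$$

Subtract the same identity for the second law, and use the result at $t$ and $t/2$. This gives $\epsilon_N\le C(\delta t^{-2}+t)$. Optimise in $t$, noting that $\epsilon_N$ is bounded. □

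For a local solution $H$ of $\operatorname{curl}H=0$, $\operatorname{div}(\mu H)=0$, define

$$\mathcal J_xH:=\big(H(x),\operatorname{dev}DH(x)\big)\in\mathbb R^3\times\mathbb S .$$

If $\mathcal J_xH=(0,S)$, the equation gives $DH(x)=S$.

**Lemma 3.2.** *Fix an admissible body and distinct points $x_1,\dots,x_q\in K$. For $n$ large enough, the map $\mathbb R^n\ni I\mapsto(\mathcal J_{x_i}H_I)_{i\le q}$ is onto $(\mathbb R^3\times\mathbb S)^q$.*

*Proof.* We first show that local solutions realise every value of $\mathcal J_x$. Let $x\in\partial E$. After a rotation, flatten $E$ to $\{z_3<0\}$ by a chart with derivative $\mathbb I$ at $x$, and dilate by $1/r$. As $r\to0$, the coefficients converge smoothly on the two sides, to $\mu(x)\mathbb I$ and $\mathbb I$ respectively.

Given $(p,S)$, put $P(z)=p\cdot z+\frac12Sz\cdot z$. The limit equation has the solution equal to $P$ for $z_3<0$ and to $P_{\rm even}+\mu(x)P_{\rm odd}$ for $z_3>0$, where parity refers to $z_3$. Solve the rescaled equation in the unit ball with these Dirichlet values. By the energy estimate and (R1), the corresponding fields $H^r$ in the original variables satisfy

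$$\big(rH^r(x),\ r^2\operatorname{dev}DH^r(x)\big)\to(p,S).$$

The left-hand side is linear in $(p,S)$, so it defines a surjective map for small $r$. For $x\notin\partial E$, use $P$ itself.

Now take local solutions $\nabla U$ on a union $W$ of small balls around the $x_i$, with disjoint closures in $K'$. Let $f\in L^2(W)$ be orthogonal to every $H_l$, and let $h\in\mathcal G$ solve $\mu h-f\perp\mathcal G$. Then

$$0=(f,H_l-j_l)=(\mu h,H_l-j_l)=-(h,j_l)\qquad\text{for all }l.$$

Thus $h=0$ in $D$, and by (R2) in $\Omega\setminus\overline W$. Hence $h=\nabla\psi$ with $\psi\in H^1_0(W)$. Extending $U$ to $H^1(\Omega)$, we find $(f,\nabla U)=(\mu\nabla\psi,\nabla U)=0$.

So $\nabla U$ is an $L^2(W)$-limit of fields $H_I$, and by (R1) the values of $\mathcal J_{x_i}$ converge. A dense subspace of a finite-dimensional space is the whole space. □

The central object of the paper is the map

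$$\Xi_n:\overline E\times\mathbb R^3\to\mathbb R^n,\qquad \Xi_n(x,\xi):=\big(\xi\cdot H_l(x)\big)_{l\le n}.$$

Thus $I\cdot\Xi_n(x,\xi)=\xi\cdot H_I(x)$. We write $\mathcal X:=\overline E\times\{\frac12\le|\xi|\le2\}$.

**Lemma 3.3.** *There is $N_0$ such that the following hold for every admissible body.*

(i) *For $x\in\overline E$, the map $\mathbb R^{N_0}\ni I\mapsto\mathcal J_xH_I$ has a right inverse of norm at most $C$.*

(ii) *For $n\ge N_0$, $(x,\xi)\in\mathcal X$ and $(x',\xi')\in\overline E\times\mathbb R^3$,*
$$|x-x'|+|\xi-\xi'|\le C\,|\Xi_n(x,\xi)-\Xi_n(x',\xi')|.\tag{3.1}$$

*In particular, $\Xi_n$ embeds $\overline E\times(\mathbb R^3\setminus\{0\})$ smoothly and properly in $\mathbb R^n\setminus\{0\}$.*

*Proof.* If (i) failed, there would be bodies and points $x_n$ for which the first $n$ coils admit no right inverse of norm at most $n$. Pass to a convergent subsequence. By Lemma 3.2, finitely many coils give a surjective map for the limit body and point. By continuity, the same coils give uniformly bounded right inverses for large $n$, a contradiction.

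For (ii), let $\Delta=|\Xi_n(x,\xi)-\Xi_n(x',\xi')|$. Testing with currents such that $\mathcal J_{x'}H_I=(0,S)$, $|S|\le1$, gives

$$|S\xi\cdot(x-x')|\le C\Delta+C|x-x'|^2 .$$

Hence $|x-x'|\le C\Delta$ whenever $|x-x'|\le r_0$, for a fixed $r_0>0$.

Keep this $r_0$ and enlarge $N_0$. By the same compactness argument, $I\mapsto(H_I(x),H_I(x'))$ then has a bounded right inverse whenever $|x-x'|\ge r_0$. Prescribing the values $(\xi,0)$ gives $\Delta\ge c$ in that case. Finally, (i) yields

$$|\xi-\xi'|\le C|\Xi_{N_0}(x',\xi-\xi')|\le C\Delta+C|x-x'|.\qquad\square$$

**Lemma 3.4.** *Let $A$ be a matrix field bounded in $C^\infty(\overline E)$. Suppose that one of the following holds for all $l\le N_0$:*

(i) *$\operatorname{curl}(AH_l)=O_*(\rho)$;*

(ii) *$A$ is symmetric and $\operatorname{div}(\mu AH_l)=O_*(\rho)$.*

*Then $A=\kappa\mathbb I+O_*(\rho)$, where $\kappa$ is constant on each $E_i$.*

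*Proof.* At $x\in\overline E$ use currents with $\mathcal J_xH_I=(0,S)$. In case (i) we obtain $AS-SA^\top=O_*(\rho)$, and in case (ii) $\operatorname{tr}(AS)=O_*(\rho)$, for all unit $S\in\mathbb S$.

Both homogeneous systems have only scalar matrices as solutions. For the second this is clear. For the first, diagonal matrices $S$ force $A$ to be diagonal, and this holds in every orthonormal basis. By Lemma 2.1, $A=\kappa(x)\mathbb I+O_*(\rho)$ with $\kappa=\frac13\operatorname{tr}A$.

The hypothesis now reads $\nabla\kappa\times H_l=O_*(\rho)$ or $\nabla\kappa\cdot H_l=O_*(\rho)$. Lemma 3.3(i) gives $\nabla\kappa=O_*(\rho)$. □

## 4 Inverse problem with exact data

Let $\pi_n$ be the image of the measure $\eta(x)|\xi|^{-6}\,dx\,d\xi$ on $E\times\mathbb R^3$ under $\Xi_n$. For $n\ge N_0$, it is an even, locally finite, signed measure on $\mathbb R^n\setminus\{0\}$.

**Lemma 4.1.** *Let $n\ge N_0$, and fix a compact annulus in $\mathbb R^n\setminus\{0\}$. For any two admissible bodies and every smooth $\varphi$ supported in the annulus,*

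$$\Big|\int\varphi\,d\pi_n-\int\varphi\,d\tilde\pi_n\Big|\le C\epsilon_n\|\varphi\|_{C^{n+4}}.\tag{4.1}$$

*Proof.* Let $k(s)=\cos s-1+s^2/2$, so that $0\le k(s)\le C\min(s^2,s^4)$. Rotation and scaling give the Lévy–Khintchine type formula

$$\int_{\mathbb R^3}k(p\cdot\xi)|\xi|^{-6}d\xi=c_0|p|^3,\qquad 0<c_0<\infty .$$

We may assume that $\varphi$ is even and write $\varphi(\zeta)=\int\hat\varphi(I)\cos(I\cdot\zeta)\,dI$. Since $\varphi$ vanishes near zero, all moments of $\hat\varphi$ vanish. Thus $\varphi(\zeta)=\int\hat\varphi(I)k(I\cdot\zeta)\,dI$, and Fubini's theorem gives

$$\int\varphi\,d\pi_n=c_0\int_{\mathbb R^n}\hat\varphi(I)R(I)\,dI .$$

It remains to use $|R(I)-\tilde R(I)|\le\epsilon_n|I|^3$. □

For a diffeomorphism $\phi$ with $\phi(E)=\tilde E$, we define the pull-backs

$$\hat H_I:=D\phi^\top(\tilde H_I\circ\phi),\qquad \hat\mu:=(\tilde\mu\circ\phi)\,|\det D\phi|\,D\phi^{-1}D\phi^{-\top}.\tag{4.2}$$

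They satisfy $\operatorname{curl}\hat H_I=0$ and $\operatorname{div}(\hat\mu\hat H_I)=0$ in $E$.

**Theorem 4.2.** *If two admissible bodies satisfy $\epsilon_n=0$ for all $n$, then $d(\mathcal B,\tilde{\mathcal B})=0$.*

*Proof. Step 1: a conformal correspondence.* Let $n\ge N_0$. By Lemma 4.1, $\pi_n=\tilde\pi_n$. Since $\Xi_n$ is an embedding and $\eta$ does not vanish, the support of $\pi_n$ is the image of the embedding. Hence

$$(x,\xi)\mapsto(\tilde x,\tilde\xi):=\tilde\Xi_n^{-1}\big(\Xi_n(x,\xi)\big)$$

is a diffeomorphism. It does not depend on $n$, because the first $N_0$ coordinates determine it. Thus $\xi\cdot H_l(x)=\tilde\xi\cdot\tilde H_l(\tilde x)$ for all $l$.

Fix $x$, and take independent vectors $\xi_1,\xi_2$ and $\xi_3=\xi_1+\xi_2$. Then

$$\tilde\xi_1\cdot\tilde H_l(\tilde x_1)+\tilde\xi_2\cdot\tilde H_l(\tilde x_2)=\tilde\xi_3\cdot\tilde H_l(\tilde x_3)\qquad\text{for all }l,$$

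with every $\tilde\xi_i\ne0$. By Lemma 3.2, none of the three points can differ from both of the others. So $\tilde x=\phi(x)$ is independent of $\xi$. It follows that $\tilde\xi$ is an invertible linear function of $\xi$. By symmetry, $\phi:\overline E\to\overline{\tilde E}$ is a diffeomorphism.

We therefore have $\hat H_l=AH_l$ for all $l$, with a smooth invertible $A$. Applying the two cases of Lemma 3.4 in turn, with $\rho=0$, gives

$$\hat H_l=\alpha H_l,\qquad \hat\mu=\beta\mu\mathbb I\qquad\text{on }\overline E,\tag{4.3}$$

with locally constant $\alpha,\beta\neq0$. In particular $\phi$ is conformal, and so it is a Möbius map on each $E_i$.

*Step 2: fixed points.* Consider the open set of points near which $E$ and $\tilde E$ coincide and $\mu=\tilde\mu$. Let $G$ be its component containing $D$. From $Q=\tilde Q$ we get $H_l=\tilde H_l$ in $D$, and by (R2) in $G$.

Let $x\in\overline G\cap\overline E$, and suppose that $\tilde H_I(\phi(x))=0$. By (4.3) and (2.1), every one-sided limit of $H_I$ at $x$ vanishes. Approaching $x$ from $G$, we see that a one-sided limit of $\tilde H_I$ vanishes too, so $\tilde H_I(x)=0$. By Lemma 3.2, this implication can hold for all $I$ only if $\phi(x)=x$. Exchanging the two bodies, we conclude that

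$$\overline G\cap\overline E=\overline G\cap\overline{\tilde E},\qquad\text{and }\phi=\mathrm{id}\text{ on this set}.\tag{4.4}$$

*Step 3: propagation.* Let $O$ be an air cell of $\mathcal B$ that meets $G$. By (4.4), each point of $\overline G\cap O$ lies outside both closed bodies, and hence in $G$. Thus $O\subset G$.

Let $E_i$ border $O$ along a surface $\Gamma$. Then $\phi=\mathrm{id}$ on $\Gamma$. Since $\phi(E_i)\subset\tilde E$ does not meet $O$, the map $\phi$ preserves the sides of $\Gamma$, and hence the orientation. By Lemma 2.2(i), $\phi=\mathrm{id}$ on $E_i$.

The outer traces of $H_l$ and $\tilde H_l$ on $\Gamma$ agree. Their tangential parts give $\alpha=1$ on $E_i$, and their normal parts then give $\beta=1$. So $E_i$ is a component of $\tilde E$ on which $\mu=\tilde\mu$, and a neighbourhood of $\overline{E_i}$ lies in $G$. In particular, every air cell bordering $E_i$ meets $G$.

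Repeating the argument gives $G=\Omega$. Now $\Xi_n=\tilde\Xi_n$, and $\pi_n=\tilde\pi_n$ implies $\eta=\tilde\eta$ in $E$. □

## 5 First-order analysis

### 5.1 Conformal perturbations

We first control the finitely many parameters suggested by (4.3). Let $g=(Z_i,\alpha_i,\beta_i)_i$ assign a conformal Killing field and two real numbers to each $E_i$. Write $|g|$ for the Euclidean norm of its coefficients. Set

$$X_g:=\sum_i\chi\big(\operatorname{dist}(\cdot,E_i)\big)Z_i .$$

Here $\chi$ is a fixed cut-off function equal to one near zero. Its support is so small that the summands are smooth and have disjoint supports in $K'$. Define

$$\Sigma_g:=\begin{cases}\beta_i\mathbb I&\text{in }E_i,\\ (\operatorname{div}X_g)\mathbb I-DX_g-DX_g^\top&\text{in }\Omega\setminus E,\end{cases}$$

and let $h_I^g\in\mathcal G$ solve the linearised problem

$$\mu\,(h^g_I+\Sigma_gH_I)\perp\mathcal G.\tag{5.1}$$

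**Lemma 5.1.** *There is $N_1\ge N_0$ such that, for all admissible bodies and all $g$,*

$$|g|\le C\sum_{l\le N_0}\Big(\sum_i\|h_l^g-\alpha_iH_l\|_{L^2(E_i)}+\sum_{k\le N_1}|(h^g_l,j_k)|\Big).\tag{5.2}$$

*Proof.* Suppose that (5.2) fails with $N_1=C=n$ for every $n$. Normalise $|g|=1$ and pass to a convergent subsequence of bodies and parameters. The coefficients in (5.1) converge boundedly almost everywhere, so the solutions converge in $L^2$. In the limit we obtain a body and $g\neq0$ with

$$h_I^g=\alpha_iH_I\ \text{ in }E_i,\qquad h^g_I=0\ \text{ in }D,\qquad\text{for all }I\in\mathbb R^{N_0}.$$

A direct calculation gives $\Delta(X_g\cdot H_I)=-\operatorname{div}(\Sigma_gH_I)$ in the air cells. Therefore

$$u_I:=h_I^g-\nabla(X_g\cdot H_I)$$

is curl-free and divergence-free there. It vanishes in the air cell containing $D$.

Suppose that all $u_I$ vanish in an air cell which borders $E_i$ along $\Gamma$. The tangential trace of $h_I^g$ is continuous. By (2.1), for every tangent vector $t$,

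$$\partial_t\big(TZ_i\cdot H_I\big)=\alpha_i\,H_I\cdot t\qquad\text{on }\Gamma.\tag{5.3}$$

At $x\in\Gamma$ choose $\mathcal J_xH_I=(0,S)$. Then $TZ_i\cdot St=0$ for all $S\in\mathbb S$, so $Z_i(x)=0$. Lemma 2.2(i) gives $Z_i=0$, and then (5.3) gives $\alpha_i=0$.

Now $h_I^g=0$ on both sides of $\Gamma$, and $X_g=0$ near $\overline{E_i}$. The normal transmission condition in (5.1) reduces to $\beta_i\mu H_I\cdot n=0$, so $\beta_i=0$. Thus $h_I^g$ solves the homogeneous equation near $\overline{E_i}$, and it vanishes there by (R2). Consequently $u_I=0$ in every air cell bordering $E_i$.

Repeating the argument gives $g=0$, a contradiction. □

### 5.2 Local stability

**Theorem 5.2.** *There is $\tau_0>0$ such that any two admissible bodies with $\tau:=d(\mathcal B,\tilde{\mathcal B})\le\tau_0$ satisfy $\tau=O_*(\epsilon_{N_1})$.*

*Proof.* Put $\epsilon=\epsilon_{N_1}$ and $\rho=\epsilon+\tau^2$. We may assume that $\epsilon\le\tau\le1$, so that $\rho\le2\tau$. Throughout, $I$ ranges over a bounded subset of $\mathbb R^{N_0}$, $\Xi=\Xi_{N_0}$ and $m=N_0+4$.

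Call a diffeomorphism $\phi$ of $\Omega$ a *matching* if $\phi(E)=\tilde E$ and $X:=\phi-\mathrm{id}$ is $O_*(\tau)$ and supported in $K'$. Matchings exist for small $\tau$. Indeed, by compactness $\partial\tilde E$ is a normal graph over $\partial E$ with height bounded in $C^\infty$, and the height is $O_*(\tau)$ by Lemma 2.1. For every matching, the same lemma shows that $\tilde\mu\circ\phi-\mu$ and $\tilde\eta\circ\phi-\eta$ are $O_*(\tau)$ on $\overline E$.

With the notation (4.2), the difference $\dot H_I:=\hat H_I-H_I\in\mathcal G$ satisfies

$$\hat\mu\dot H_I+(\hat\mu-\mu\mathbb I)H_I\perp\mathcal G.\tag{5.4}$$

Hence $\dot H_I=O_*(\tau)$ in $L^2(\Omega)$, and by (R1) also on $\overline E$.

*Step 1: linearising the measure.* Define

$$\dot\Xi=(\xi\cdot\dot H_l(x))_{l\le N_0},\qquad w=\eta|\xi|^{-6},\qquad \dot w=(\tilde\eta\circ\phi)(\det D\phi)^2|D\phi\,\xi|^{-6}-w .$$

The substitution $(\tilde x,\tilde\xi)=(\phi(x),D\phi(x)\xi)$ shows that $\tilde\pi_{N_0}$ is the image of $(w+\dot w)\,dx\,d\xi$ under $\Xi+\dot\Xi$. For $\varphi$ supported in a fixed annulus, only values $c\le|\xi|\le C$ contribute, and there $\dot\Xi,\dot w=O_*(\tau)$. Lemma 4.1 and Taylor's formula give

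$$\Big|\iint\big(w\,\nabla\varphi(\Xi)\cdot\dot\Xi+\dot w\,\varphi(\Xi)\big)\,dx\,d\xi\Big|\le O_*(\rho)\|\varphi\|_{C^m}.\tag{5.5}$$

On $\mathcal X$, split $\dot\Xi$ into its parts tangent and normal to the image of $\Xi$:

$$\dot\Xi=D_x\Xi\,v+D_\xi\Xi\,a+\dot\Xi^\perp.\tag{5.6}$$

By (3.1), the vector fields $v(x,\xi)$ and $a(x,\xi)$ are $O_*(\tau)$.

Let $\psi$ be a smooth function and $\Psi$ a smooth normal field on $\overline E\times\mathbb R^3$, both supported in $\mathcal X$. Extend them and $\Xi$ slightly beyond $\partial E$. By (3.1), there is a tubular neighbourhood of uniform width along $\Xi(\mathcal X)$. Take a function that is affine on its normal fibres and cut it off. This produces a test function, supported in a fixed annulus, with

$$\varphi\circ\Xi=\psi,\qquad(\nabla\varphi\circ\Xi)^\perp=\Psi,\qquad\|\varphi\|_{C^m}\le C\big(\|\psi\|_{C^m}+\|\Psi\|_{C^m}\big).$$

With $\psi=0$, (5.5) and Lemma 2.1 yield

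$$\dot\Xi^\perp=O_*(\rho)\qquad\text{on }\mathcal X.\tag{5.7}$$

With $\Psi=0$, integration by parts in (5.5) gives

$$\Big|\iint\big(\dot w-\operatorname{div}_x(wv)-\operatorname{div}_\xi(wa)\big)\psi\,dx\,d\xi+\int\!\!\int_{\partial E}w\,(v\cdot n)\,\psi\,dS\,d\xi\Big|\le O_*(\rho)\|\psi\|_{C^m}.$$

Interior test functions and Lemma 2.1 show that the bracket in the first integral is $O_*(\rho)$ on $\mathcal X$. The boundary integral therefore obeys the same bound by itself. Using Lemma 2.1 again,

$$v\cdot n=O_*(\rho)\qquad\text{for }x\in\partial E.\tag{5.8}$$

*Step 2: removing the dependence on $\xi$.* Fix $x$ and choose $I$ with $\mathcal J_xH_I=(0,S)$, $|S|\le1$. By (5.6) and (5.7),

$$\xi\cdot\dot H_I(x)=S\xi\cdot v(x,\xi)+O_*(\rho).$$

The left-hand side is linear in $\xi$. Let $k\in\{2,3\}$ and take $S$ with $S(e_1\pm e_k)=0$. Evaluating at $e_1$, $e_k$ and $e_1\pm e_k$, we get

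$$Se_1\cdot\big(v(x,e_1)-v(x,e_k)\big)=O_*(\rho).$$

For each sign, the vectors $Se_1$ span the plane $(e_1\pm e_k)^\perp$. The two planes span $\mathbb R^3$. Hence $v(x,e_k)=V(x)+O_*(\rho)$, where $V:=v(\cdot,e_1)$.

Let $A_0(x)$ be the matrix with rows $a(x,e_1),a(x,e_2),a(x,e_3)$. Then (5.6) and (5.7) give, for all $I$,

$$\dot H_I=DH_I\,V+A_0H_I+O_*(\rho)\qquad\text{on }\overline E.\tag{5.9}$$

*Step 3: reduction to a conformal perturbation.* By (5.8), we may change $V$ by $O_*(\rho)$ so that it is tangent to $\partial E$. Extend it with support in $K'$. The time-one flow of $-V$ preserves $E$, so precomposing $\phi$ with it gives a new matching. We keep the same notation for this matching.

On $\overline E$, the change adds $-DH_IV-DV^\top H_I+O_*(\tau^2)$ to $\hat H_I$. By (5.9), we now have

$$\hat H_I=(\mathbb I+A_0-DV^\top)H_I+O_*(\rho).$$

Since $\operatorname{curl}\hat H_I=0$ and $\operatorname{div}(\hat\mu\hat H_I)=0$, the two cases of Lemma 3.4 give in turn

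$$\hat H_I=(1+\alpha_i)H_I+O_*(\rho),\qquad\hat\mu=(1+\beta_i)\mu\mathbb I+O_*(\rho)\qquad\text{on }\overline{E_i},\tag{5.10}$$

with constants $\alpha_i,\beta_i=O_*(\tau)$. On the other hand, (4.2) gives

$$\hat\mu=(\tilde\mu\circ\phi)\big((1+\operatorname{div}X)\mathbb I-DX-DX^\top\big)+O_*(\tau^2)\tag{5.11}$$

on each side of $\partial E$. Hence $\operatorname{dev}(DX+DX^\top)=O_*(\rho)$ on $\overline E$. By Lemma 2.2(ii), $X=Z_i+O_*(\rho)$ on $\overline{E_i}$ with conformal Killing fields $Z_i=O_*(\tau)$.

*Step 4: conclusion.* Let $g=(Z_i,\alpha_i,\beta_i)_i$. Redefine $\phi$ outside $\overline E$, using an extension of $(X-X_g)|_{\overline E}$, so that $X=X_g+O_*(\rho)$ on $\Omega$. For small $\tau$ this is still a matching, and (5.10) is unchanged.

By (5.10) and (5.11), $\hat\mu=\mu(\mathbb I+\Sigma_g)+O_*(\rho)$ in $L^\infty(\Omega)$. Comparing (5.4) with (5.1) gives

$$\|\dot H_I-h_I^g\|_{L^2(\Omega)}=O_*(\rho).$$

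Since $\phi$ is the identity on $D$, polarising $Q-\tilde Q$ gives $|(\dot H_I,j_k)|\le C\epsilon$ for $k\le N_1$. Together with (5.10), this shows that the right-hand side of (5.2) is $O_*(\rho)$. So $|g|=O_*(\rho)$.

It follows that $X$, $\tilde\mu\circ\phi-\mu$ and $\dot H_I$ are $O_*(\rho)$ on $\overline E$. Apply (5.5) to the present matching. As $\dot\Xi=O_*(\rho)$, Lemma 2.1 gives $\dot w=O_*(\rho)$, and hence $\tilde\eta\circ\phi-\eta=O_*(\rho)$. We have proved

$$\tau\le C_\vartheta(\epsilon+\tau^2)^\vartheta\qquad\text{for every }\vartheta\in(0,1).\tag{5.12}$$

Take $\vartheta=3/4$, and choose $\tau_0$ so small that the term $\tau^{3/2}$ can be absorbed. Then $\tau\le C\epsilon^{3/4}$, so $\tau^2\le C\epsilon$. Inserting this in (5.12) proves the theorem. □

## 6 Stability of the inverse problem

### 6.1 The Hölder estimate

**Theorem 6.1.** *There is $N\in\mathbb N$, depending only on $\Omega$, $K$, $D$, $(j_l)$ and $(L_k)$, with the following property. For every $I_0>0$ and $\theta\in(0,1/3)$ there is $C$ such that any two laws satisfying Assumption 3.1 obey*

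$$d(\mathcal B,\tilde{\mathcal B})\le C\delta^\theta,\qquad\delta:=\sup_{I\in\mathbb R^N,\ |I|\le I_0}|\Phi(I)-\tilde\Phi(I)|.$$

*In particular, within this class the data in* (1.4) *determine $E$, $\mu|_E$ and $\eta|_E$.*

*Proof.* There is $N\ge N_1$ such that $\epsilon_N\le1/N$ implies $d(\mathcal B,\tilde{\mathcal B})\le\tau_0$. Otherwise, take a pair of bodies violating this for each $N$, and pass to a convergent subsequence. The limit pair has $\epsilon_n=0$ for every $n$, so its two bodies coincide by Theorem 4.2. Then the distances tend to zero along the subsequence, a contradiction.

If $\epsilon_N\le1/N$, Theorem 5.2 gives $d(\mathcal B,\tilde{\mathcal B})\le C\epsilon_N^{3\theta}$. If $\epsilon_N>1/N$, the same bound holds because $d$ is bounded. Lemma 3.1 completes the proof. □

**Corollary 6.2.** *Consider the two-phase model of* [11]*, under Assumption 3.1 of that paper. Suppose that $\nu_1$ is $C^2$ on a right neighbourhood of $0$ and that $\nu_1'(0)\ne0$. Let $E$ and $\tilde E$ range over sets satisfying the conditions on $F$ in Definition 2.1. Then there is $N$ such that, for all $I_0>0$ and $\theta\in(0,1/3)$,*

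$$d_H(\partial E,\partial\tilde E)\le C\sup_{I\in\mathbb R^N,\ |I|\le I_0}\|y(I)-\tilde y(I)\|^\theta_{L^2(D)} .$$

*Proof.* The inverse of $s\mapsto\nu_1(s)s$ satisfies our Assumption 3.1, after enlarging the $L_k$, with $\mu=1/\nu_1(0)$ and $\eta=-\nu_1'(0)/\nu_1(0)^3$. Moreover, $|\Phi-\tilde\Phi|\le C\|y-\tilde y\|_{L^2(D)}$. □

### 6.2 Optimality

**Theorem 6.3.** *Suppose that $K$ has nonempty interior.*

(i) *For suitable $(L_k)$, the estimate of Theorem 6.1 fails for every $\theta>1/3$, whatever $N$ and $I_0$ are.*

(ii) *Let the law in $E$ be a fixed function $b(r)=rf(r^2)$ satisfying* (A1)*, with $f$ real analytic near $0$. There is a family of sets $E$, satisfying the conditions on $F$ in Definition 2.1 for fixed $(L_k)$, with the following property. For every $N$ and all sufficiently small $I_0$, no estimate $d_H(\partial E,\partial\tilde E)\le C\delta^\theta$ with $\theta>0$ holds in the family.*

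Part (ii) covers linear laws, the Langevin law, and the Gaussian reluctivity in [11, (6.3)].

*Proof.* (i) Let $E\subset K$ be a ball. Choose a smooth $\chi$ with values in $[0,1]$, equal to one on $[0,1]$ and zero on $[2,\infty)$. In $E$, set

$$b(r)=r+\frac r{1+r},\qquad\tilde b(r)=b(r)+\sigma r^2\chi(r/\sigma).$$

For small $\sigma>0$, both laws satisfy Assumption 3.1 with fixed constants, and $\tilde\eta-\eta=\sigma$. Since $\sup|b-\tilde b|\le4\sigma^3$, strong monotonicity gives $\delta\le C\sigma^3$.

(ii) For large $k\in\mathbb N$, put $n_k=\lceil\exp(k^{1/4})\rceil$. Take $n_k$ rescaled bumps $\psi_i$ of height one, supported in disjoint caps of $S^2$ with radius comparable to $n_k^{-1/2}$. Fix a ball $B(x_0,2r_1)\subset K$. For $z\in S^{n_k-1}$, define

$$E_z:=\Big\{x_0+t\omega:\ \omega\in S^2,\ 0\le t<r_1+e^{-\sqrt k}\sum_iz_i\psi_i(\omega)\Big\}.$$

These sets converge to a ball in $C^\infty$ as $k\to\infty$, uniformly in $z$. So they satisfy fixed a priori bounds. Also,

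$$d_H(\partial E_z,\partial E_{-z})\ge c\,e^{-\sqrt k}n_k^{-1/2}\ge c\,e^{-2\sqrt k}.\tag{6.1}$$

Let $\mu=f(0)$ in $E=E_z$. For a field $u$ on $E$, let $\mathcal Tu\in\mathcal G$ solve $\mu\mathcal Tu+1_Eu\perp\mathcal G$. The nonlinear problem is equivalent to

$$H=H_I+\mathcal T\big((f(H\cdot H)-f(0))H|_E\big).$$

By (R1), $\mathcal T$ is uniformly bounded on the Sobolev space $H^2(E)$, which is a Banach algebra. The contraction principle therefore gives a solution that is holomorphic in $I$ on a ball $\{|I|<2r_2\}\subset\mathbb C^N$, with $r_2$ independent of $k$ and $z$. The flux maps $\Phi_z$ are holomorphic and uniformly bounded on this ball.

For real $I$, strong monotonicity shows that $\Phi_z(I)$ is continuous in $z$. By Montel's theorem, so are the Taylor coefficients of $\Phi_z$ at $0$. Those of degree at most $k$ form at most $N(k+1)^N$ real numbers, which is less than $n_k$ for large $k$. By the Borsuk–Ulam theorem, they agree for some pair $z,-z$. For $I_0\le r_2$, Cauchy's estimate gives $\delta\le C2^{-k}$ for this pair. Together with (6.1), this excludes every Hölder estimate. □
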